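# The Number of Stability Regions in the Dynamic Lot Size Model

Claude

*Autonomous unpublished manuscript*

The dynamic lot size model with $T$ periods and time-constant costs is considered. Its cost inputs split into finitely many stability regions, one for each generalized solution in the sense of Richter, and it is asked how many there are. For demand values in general position the maximum is $1+T(T-1)/2$, and it has the order $T^{3/2}$ if the values are confined to a fixed compact interval of positive numbers. The main result concerns independent demand values with a common continuous distribution on such an interval. In this case the expected number of regions has the exact order $T^{5/4}(\ln T)^{-3/8}$. The proof rests on a coalescence estimate for minimizing paths in a Brownian potential.

## 1. The problem

In the model of Wagner and Whitin [17] given demand values $d_1,\dots,d_T>0$ have to be satisfied without backlog. Each set-up costs $c>0$, and holding one unit for one period costs $h>0$. A *plan* with $m$ lots for the horizon $t\le T$ is a sequence of integers $0=s_0<s_1<\dots<s_m=t$. Its $i$-th lot is produced in period $s_{i-1}+1$ and has the length $s_i-s_{i-1}$. The total stock of the plan is

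$$F(s)=\sum_{i=1}^m g(s_{i-1},s_i),\qquad g(k,t)=\sum_{r=k+1}^t (r-k-1)d_r ,$$

and an optimal plan minimizes $cm+hF(s)$. Only the ratio $\lambda=c/h$ matters.

The forward recursion finds, for each $t$, the number $k(t)=s_{m-1}$ of an optimal plan. Richter [14], [15] calls $K=(k(1),\dots,k(T))$ a *generalized solution*. He shows that the pairs $(c,h)$ for which $K$ remains valid form a cone, its *stability region*, and that finitely many regions cover all cost inputs. In [14] the plans which are efficient with respect to costs and stock are found by passing from one region to the next. The length of this procedure is governed by the number $R_T$ of regions, which is not estimated there.

The optimal plans for the single horizon $T$ are well understood. Only $T$ of them are needed [14], and van Hoesel and Wagelmans [7], [8] describe their structure and compute their regions. They point out that Richter's regions are in general smaller. A generalized solution is a shortest path tree, so that $R_T=O(T^2)$ follows from the argument of Karp and Orlin [9]. No sharper information on $R_T$ seems to be available.

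The aim of the paper is to determine $R_T$ for typical demand. If the $d_t$ are independent with a common continuous distribution on $[\underline d,\overline d]$, where $0<\underline d<\overline d<\infty$, it will be shown that

$$\gamma\,\frac{T^{5/4}}{(\ln T)^{3/8}}\le \mathsf E R_T\le C\,\frac{T^{5/4}}{(\ln T)^{3/8}}. \tag{1}$$

Here and below $C$ and $\gamma$ are positive constants which may change from line to line. They depend at most on the bounds and the distribution of the demand.

Section 2 reduces the question to counting lengths of last lots and settles the extremal cases. Section 3 treats an auxiliary problem with Brownian costs. Relation (1) is proved in Section 4.

**Example:** Let $T=3$. If $d_2>d_3$, as in the example of [14], increasing $\lambda$ produces the generalized solutions $(0,1,2)$, $(0,1,1)$, $(0,0,1)$, $(0,0,0)$. If $d_2<d_3$, only $(0,1,2)$, $(0,0,2)$, $(0,0,0)$ occur.

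## 2. Stability regions and the length of the last lot

The demand is called *generic* if its values are linearly independent over the rationals. In the random model this holds almost surely. Write $F(s)=\sum_r f_s(r)d_r$. The coefficients $f_s(r)$ are nonnegative integers which vanish exactly in the production periods. For generic demand there is therefore a unique *best* plan with $m$ lots for the horizon $t$, i.e. a plan of minimal stock. Let $H_m(t)$ be its stock and $l_m(t)$ the length of its last lot. Let $N_t$ be the number of distinct values among $l_1(t),\dots,l_t(t)$.

For $k\le k'\le t\le t'$ one has

$$g(k,t')+g(k',t)-g(k,t)-g(k',t')=(k'-k)(d_{t+1}+\dots+d_{t'}). \tag{2}$$

The first part of the next lemma is a standard consequence of (2) (compare [8]).

**Lemma 1:** *For generic demand $l_m(t)$ is nonincreasing in $m$, and*
$$R_T=1+\sum_{t=1}^T(N_t-1).$$

Proof: Let $s,s'$ be the best plans with $m$ and $m+1$ lots, and suppose $s'_m<s_{m-1}$. Since $s'_1>s_0$, there is an $i$ with $s_{i-1}\le s'_i<s'_{i+1}<s_i$. The plans
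$$(s_0,\dots,s_{i-1},s'_{i+1},\dots,s'_{m+1})\quad\text{and}\quad(s'_0,\dots,s'_i,s_i,\dots,s_m)$$
have $m$ and $m+1$ lots. By (2) their total stock is at most $F(s)+F(s')$, which contradicts uniqueness.

By [14, Theorem 4] (see also [8]) every number of lots is optimal for some $\lambda$, i.e. $H_m(t)$ is convex in $m$. The convexity is strict. Otherwise $2H_m=H_{m-1}+H_{m+1}$ would hold for the coefficient vectors too, and the plan with $m-1$ lots would have $m$ production periods.

Thus $k(t)$ is monotone in $\lambda$ and changes exactly at the values $\lambda=H_m(t)-H_{m+1}(t)$ with $l_m(t)\ne l_{m+1}(t)$. Such a value is an integer combination of $d_1,\dots,d_t$ in which $d_t$ has a nonzero coefficient. Hence no two components of $K$ change at the same $\lambda$. ∎

**Lemma 2:** *If generic demand values lie in $[\underline d,\overline d]$, all lots of the best plan with $m$ lots for the horizon $t$ have length at most $Ct/m$.*

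Proof: Let $m\ge2$ and let the plan be optimal for $\lambda$. Some two adjacent lots have total length at most $4t/m$. Merging them does not pay, so $\lambda\le4\overline d(t/m)^2$. Halving a lot of length $l$ does not pay either, so $\underline d\lfloor l^2/4\rfloor\le\lambda$. ∎

**Theorem 1:** *For generic demand $T\le R_T\le 1+T(T-1)/2$, and both bounds are attained. The maximum of $R_T$ over generic demand with values in $[\underline d,\overline d]$ lies between $\gamma T^{3/2}$ and $CT^{3/2}$.*

Proof: For $t\ge2$ one has $2\le N_t\le t$. If $d_r>T^2d_{r+1}$ for all $r$, the best plan produces in the first $m$ periods, and $N_t=t$. If $d_{r+1}>T^2d_r$ for all $r$, then $l_m(t)=1$ for $m\ge2$, and $N_t=2$.

For values in $[\underline d,\overline d]$, Lemma 2 applied to $m>\sqrt t$ gives $N_t\le C\sqrt t$. If the demand is close enough to a constant, then $|l_m(t)-t/m|<1$, and these lengths are distinct for $m\le\sqrt t/2$. ∎

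## 3. An auxiliary problem with Brownian costs

Let $W_0,W_1,\dots$ be independent two-sided standard Brownian motions. A *path* is a real vector $u=(u_0,\dots,u_L)$, where $u_k$ is the position at time $k$. For a set $\Lambda$ of *active* times its cost is

$$D(u)+\sum_{k\in\Lambda}W_k(u_k),\qquad D(u)=\frac12\sum_{k=1}^L(u_k-u_{k-1})^2 .$$

A *minimizer* is a cheapest path between its endpoints. The minimal cost for $u_0=y$, $u_L=z$ is written as $(z-y)^2/(2L)+\xi(y,z)$.

This problem has been studied by Otto, Palmieri and Wagner [13] and by Dembin, Elboim and Peled [3]. Two elementary properties used in these papers hold for every $\Lambda$.

(A) For fixed endpoints the minimizer is almost surely unique, because each active coordinate minimizes a Brownian motion plus an independent continuous function. The cost is submodular, so the componentwise minimum and maximum of two minimizers are minimizers.

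(B) Adding an affine function of time to all paths changes $D$ only by terms depending on the endpoints, and the $W_k$ have stationary increments. Hence the joint law of all minimizers is invariant under this operation. Moreover, $\xi$ has stationary increments and constant mean.

Two deeper results will be quoted. Let the times $1,\dots,L-1$ be active and put $e_L=\mathsf E\xi(0,0)/L$. By [13, Theorem 2] there is an $\alpha>0$ such that

$$e_L=-(\alpha+o(1))\ln L\qquad(L\to\infty\text{ through powers of }2). \tag{3}$$

By [13, Corollary 1], Brownian scaling and extension of paths by zeros,

$$\mathsf E\sup\Big\{\sum_k W_k(u_k):\ u_0=u_L=0,\ D(u)\le AL\Big\}\le CLA^{1/4}(\ln L)^{3/4} \tag{4}$$

for all $L\ge2$ and $A>0$. Estimates of the type (4) go back to Leighton and Shor [11].

First the dependence of $\xi$ on the endpoints is bounded. For a related model, bounds of this kind are obtained in another way in [12].

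**Lemma 3:** *For all $L,\Lambda,y_0,z_0$ the variable*
$$\kappa(y_0,z_0)=1+\sup_{y,z}\frac{|\xi(y,z)-\xi(y_0,z_0)|}{L+|y-y_0|+|z-z_0|}$$
*satisfies $\mathsf P(\kappa>v)\le Ce^{-\gamma v^2}$ for $v>0$.*

Proof: Let $a^1,a^2$ be affine paths and $\xi_1,\xi_2$ the values of $\xi$ at their endpoints. Put $W(u)=\sum_{k\in\Lambda}W_k(u_k)$. Then $\xi_i=\min_u\{D(u)+W(u+a^i)\}$, where $u_0=u_L=0$.

Let $W'$ be an independent copy of $W$. The variance of $W(u)-W(u')$ is $\sum_{k\in\Lambda}|u_k-u'_k|$. By the triangle inequality, the increments of the process $W(u+a^i)$, indexed by $(u,i)$, have no larger variances than those of $W(u)+W'(a^i)$. The Sudakov–Fernique inequality for Gaussian processes with equal means [1, Theorem 2.2.3] therefore gives, for every real $v$,
$$\mathsf E\min(\xi_1,\xi_2+v)\ge\mathsf E\xi(0,0)+\mathsf E\min(W'(a^1),W'(a^2)+v).$$
Since $\xi$ has constant mean, this says that
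$$\mathsf E(\xi_1-\xi_2-v)_+\le\mathsf E(W'(a^1)-W'(a^2)-v)_+ .$$

Thus the increments of $\xi(Ly,Lz)/L$ are subgaussian with variance parameter $2(|y-y'|+|z-z'|)$. By Dudley's inequality [16, Section 8.1], the oscillation of this process on a square of side $2^k$ has subgaussian norm at most $C2^{k/2}$. Dividing by $2^k$ and summing over $k\ge0$ proves the lemma. ∎

For $1\le s\le N$ let $u$ be the minimizer with $u_0=u_N=0$ and active times $s,\dots,N-1$. Its initial slope $u_s/s$ is denoted by $\phi(s,N)$. The law of $\phi(s,N)$ is symmetric.

**Lemma 4:** $\|\phi(s,N)\|_4\le C\sqrt{\ln(2N/s)}$.

Proof: If $N\le2s$, comparison with $u_s=0$ gives $u_s^2/(2s)\le\kappa\,(s+|u_s|)$, and Lemma 3 suffices.

Now let $s<n<N$ and $v>0$. Let $B(z)$ be the minimal cost from $(n,z)$ to $(N,0)$ with active times $n,\dots,N-1$. Then $u_n$ minimizes $z^2/(2n)+\xi(0,z)+B(z)$, where $\xi$ is independent of $B$. Let $z_v$ minimize $z^2/(2n)-vz+B(z)$. By (B), $z_v/n$ has the law of $\phi(n,N)+v(1-n/N)$. The two optimality conditions yield
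$$v(u_n-z_v)\le\xi(0,z_v)-\xi(0,u_n)\le\kappa(0,z_v)\,(n+|u_n-z_v|).$$

If $\kappa(0,z_v)\le v/2$, it follows that $u_n\le z_v+n$. By (A), $u$ then lies below the minimizer from $(0,0)$ to $(n,z_v+n)$. Let $\phi',\phi''$ be independent copies of $\phi(s,n)$ and $\phi(n,N)$. By (B) and Lemma 3,
$$\mathsf P(\phi(s,N)>x)\le\mathsf P(\phi'+\phi''+v+1>x)+Ce^{-\gamma v^2}.$$
Put $v=\beta x$ with $0<\beta\le1/2$ and integrate over $x>0$. By symmetry,
$$\|\phi(s,N)\|_p\le(1+2\beta)\|\phi'+\phi''\|_p+C/\beta,\qquad p=2,4 .$$

The norm $\nu(\cdot)=\max(\|\cdot\|_2,\,3^{-1/4}\|\cdot\|_4)$ satisfies $\nu(\phi'+\phi'')^2\le\nu(\phi')^2+\nu(\phi'')^2$, as is seen by expanding the moments. Let $\nu_i$ be the supremum of $\nu(\phi(s,N))$ over $N/s\le2^{2^i}$. The choice $n=s2^{2^i}$ and $\beta=2^{-1-i/4}$ gives
$$\nu_{i+1}\le(1+2^{-i/4})\sqrt2\,\nu_i+C2^{i/4}.$$
Hence $\nu_i\le C2^{i/2}$. ∎

The next lemma is the main step. It shows that a whole range of initial slopes can be avoided, whatever the endpoint may be. The proof follows the point at which two sources are equally cheap. Such points are known as competition interfaces [5], and their cost balance is analogous to the energy balance at shocks of the Burgers equation [2].

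**Lemma 5:** *There is a constant $\gamma_0\in(0,1)$ with the following property. Let $0<\eta\le1$, and let $r,J$ be powers of $2$ with $r^\eta\le J\le r$ and $r\ge r_0(\eta)$. Consider paths from $(0,0)$ to time $(J+1)r$ with active times $r,\dots,(J+1)r-1$. With probability at least $\gamma_0$, every endpoint is reached by a minimizer with $|u_r|\ge\gamma_0r\sqrt{\ln J}$.*

Proof: Reverse the time, and measure time, position and cost in units of $r$. For $1\le j\le J$ let $V_j(x,z)$ be the minimal cost from $(0,x)$ to $(j,z)$, all times in $(0,j]$ being active. Put
$$U_j(x,y)=\min_z\{V_j(x,z)+(y-z)^2/2\},$$
and let $Z_j(x,y)$ be the largest minimizing $z$. It is nondecreasing in $x$ by (A). By (B), $Z_j(x,0)$ has the law of $\phi(r,(j+1)r)+x/(j+1)$.

Let $\Theta_j(w)$ be the length of the interval $\{x:|Z_j(x,0)|\le w\}$. It suffices to find $j\le J$ and $w\ge\gamma\sqrt{\ln J}$ with
$$\mathsf P(\Theta_j(w)=0)\ge\gamma. \tag{5}$$
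Indeed, limits of minimizers are minimizers, so (5) gives the required paths up to the original time $(j+1)r$. They can replace the initial piece of any longer minimizer.

(i) *The interface.* Fix $0<\varepsilon\le1$. No constant below depends on $\varepsilon$ or $\eta$. By submodularity the continuous functions
$$\Delta(z)=V_j(\varepsilon,z)-V_j(-\varepsilon,z),\qquad\hat\Delta(y)=U_j(\varepsilon,y)-U_j(-\varepsilon,y)$$
are nonincreasing. By (B), translating the argument by $v$ has the same effect in law as subtracting $2\varepsilon v/j$ or $2\varepsilon v/(j+1)$, respectively. So both functions take every real value. The probability that a given value is taken twice does not depend on the value. It is zero, since only countably many values are taken twice.

Let $X_j$ and $Y_j$ be the zeros of $\Delta$ and $\hat\Delta$, and put
$$z_j^\pm=Z_j(\pm\varepsilon,Y_j),\qquad\delta_j=z_j^+-z_j^- .$$
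The two minimizers from $\pm\varepsilon$ through $z_j^\pm$ to $(j+1,Y_j)$ have equal costs. At each of their points their own source is therefore at least as cheap as the other one. Hence they enclose $X_i$ at every time $i\le j$. In particular $z_j^-\le X_j\le z_j^+$.

By the envelope theorem, $-\Delta(z)/(2\varepsilon)$ is the average over $|x|\le\varepsilon$ of the initial slope of the minimizer from $x$ to $z$. This slope has the law of $(z-x)/j+\phi(1,jr)$. Lemma 4 gives $\mathsf P(|X_j|>vj)\le C(\ln r)^2/v^4$, and so
$$\|X_j\|_2\le Cj\sqrt{\ln r}. \tag{6}$$

(ii) *Relation between $\delta_j$ and $\Theta_j$.* The function $\hat\Delta$ is locally Lipschitz with derivative $-\delta(y)$ almost everywhere, where $\delta(y)=Z_j(\varepsilon,y)-Z_j(-\varepsilon,y)$. Let $Y(v)$ solve $\hat\Delta=v$. For $w>0$ put $f(x)=(1-2w/x)_+$ and $f(0)=0$. Substitution gives
$$\int f(\delta(Y(v)))\,\mathbf 1\{0\le Y(v)\le1\}\,dv=\int_0^1(\delta(y)-2w)_+\,dy .$$
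By (B), the pair $(Y(v),\delta(Y(v)))$ has the law of $(Y_j-v(j+1)/(2\varepsilon),\,\delta_j)$. Taking expectations yields
$$2\varepsilon\,\mathsf Ef(\delta_j)=(j+1)\,\mathsf E(\delta(0)-2w)_+ .$$

Again by (B), the right side is the expected length of the set
$$\{x:\ Z_j(x-\varepsilon,0)<-w,\ Z_j(x+\varepsilon,0)>w\}.$$
This length equals $(2\varepsilon-\Theta_j(w))_+$. Consequently
$$\mathsf P(\delta_j\ge4w)\le2\,\mathsf Ef(\delta_j)\le2\,\mathsf P(\Theta_j(w)<2\varepsilon). \tag{7}$$
If $\Theta_j(w)<2\varepsilon$, one of the numbers $|Z_j(\pm\varepsilon,0)|$ exceeds $w$. So (7) and Lemma 4 imply
$$\mathsf E\delta_j^4\le C(\ln J)^2. \tag{8}$$

(iii) *The cost along the interface.* The parabola $p_j(z)=U_j(\varepsilon,Y_j)-(z-Y_j)^2/2$ lies below both functions $V_j(\pm\varepsilon,z)$ and touches them at $z_j^\pm$. Put
$$\Psi_j=p_j(X_j)-X_j^2/(2j).$$
Let $(z-q)^2/2+\xi(q,z)$ be the minimal cost from $(j,q)$ to $(j+1,z)$. Let $\xi_*$ and $\kappa$ be the values of $\xi$ and of the variable of Lemma 3 at the pair $(X_j,(j+1)X_j/j)$. This pair is independent of $\xi$, so $\mathsf E\xi_*=e_r$ and $\mathsf E\kappa^2\le C$. It will be shown that
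$$\Psi_{j+1}\ge\Psi_j+\xi_*-C(\kappa^2+\delta_{j+1}^2). \tag{9}$$

Let $\theta=X_j/j$. Replace each position $z$ at time $i$ by $z-i\theta$, and add $i\theta^2/2-\theta z$ to the cost of reaching it. This preserves the form of the transition costs and all terms of (9). Hence $X_j=0$ may be assumed.

Write $y=Y_{j+1}$, $z^\pm=z_{j+1}^\pm$ and $\Phi=U_{j+1}(\pm\varepsilon,y)$. Let $q^-\le0\le q^+$ be the positions at time $j$ of the two minimizers leading to $y$. Put $\rho^\pm=z^\pm-(q^\pm+y)/2$. Then for both signs
$$\Phi=V_j(\pm\varepsilon,q^\pm)+(y-q^\pm)^2/4+(\rho^\pm)^2+\xi(q^\pm,z^\pm). \tag{10}$$

Let $\rho=\max|\rho^\pm|$ and $A=q^+-q^-$, so that $A\le2\delta_{j+1}+4\rho$. Comparing $z^\pm$ with the competitor $(q^\pm+y)/2$ gives $\rho^2\le C\kappa(1+A+|y|+\rho)$. Therefore
$$\rho^2+A^2\le CQ,\qquad\text{where } Q=\kappa^2+\delta_{j+1}^2+\kappa|y| .$$
In particular $\xi(q^\pm,z^\pm)\ge\xi_*-CQ$.

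Now use $V_j\ge p_j$ in (10), and average over the two signs with weights for which the mean of $q^\pm$ is zero. This gives
$$\Phi\ge p_j(0)-A^2/8+y^2/4+\xi_*-CQ .$$
Moreover $|X_{j+1}-y/2|\le C\sqrt Q$, because $X_{j+1}\in[z^-,z^+]$. Hence
$$\Psi_{j+1}=\Phi-\frac{(X_{j+1}-y)^2}2-\frac{X_{j+1}^2}{2(j+1)}\ge\Psi_j+\xi_*+\frac{y^2}{16}-C|y|\sqrt Q-CQ .$$
The term $y^2/16$ absorbs all terms containing $y$, at the price of $C(\kappa^2+\delta_{j+1}^2)$. This proves (9).

(iv) *Summation.* By Lemma 3, with the variable $\kappa$ belonging to the time interval $[0,j]$,
$$|V_j(\pm\varepsilon,z)-z^2/(2j)-V_j(0,0)|\le C\kappa\,(j+|z|).$$
One has $\Psi_J\le V_J(\varepsilon,X_J)-X_J^2/(2J)$. By concavity, $\Psi_1$ is at least the smaller of the numbers $V_1(\pm\varepsilon,z_1^\pm)-(z_1^\pm)^2/2$. Thus (6) and (8) give
$$\mathsf E\Psi_J\le Je_{Jr}+CJ\sqrt{\ln r},\qquad\mathsf E\Psi_1\ge e_r-C\sqrt{\ln r}.$$
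Summing (9) shows that, for some $j\le J$,
$$\mathsf E\delta_j^2\ge\gamma(e_r-e_{Jr})-C\sqrt{\ln r}.$$

By (3) the right side is at least $\gamma\ln J$ for $r\ge r_0(\eta)$. In view of (8), the Paley–Zygmund inequality gives $\mathsf P(\delta_j\ge4w)\ge\gamma$ for $w=\gamma\sqrt{\ln J}$. By (7), $\mathsf P(\Theta_j(w)<2\varepsilon)\ge\gamma$. One index $j$ serves for a sequence $\varepsilon\to0$, and (5) follows. ∎

**Theorem 2:** *Let $n\ge2$, let the times $1,\dots,n-1$ be active, let $I$ be an interval and let $\varepsilon\ge0$. The probability that there is a path $(u_0,\dots,u_n)$ with $u_0=0$ and $u_1\in I$ whose cost is within $\varepsilon$ of the minimum for its endpoints is at most*
$$C(1+|I|)/\sqrt{\ln n}+C\varepsilon .$$

Proof: First let $\varepsilon=0$. By (B) it suffices to treat $I=[0,1]$. Let $I_n$ be the set of endpoints at time $n$ of minimizers with $u_0=0$ and $u_1\in I$. It is closed. It is an interval, because the componentwise median of three minimizers is a minimizer. By (B),
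$$\mathsf E|I_n|=\int\mathsf P(\phi(1,n)+x/n\in I)\,dx=n .$$
If $I_n$ is empty, so are all later sets.

Let $r=2^i$, $n=2r$ and $\pi_i=\mathsf P(I_n\ne\emptyset)$. Fix $\eta\in(0,1]$ with $(1-\gamma_0)\sqrt{1+2\eta}<1$. Put $J=2^{\lceil\eta i\rceil}$ and $w=\gamma_0r\sqrt{\ln J}$. Outside an event of probability at most $C/\sqrt i$,
$$|I_n|\le w/2,\qquad I_n\subset[-ni^{0.7},ni^{0.7}],\qquad\kappa(0,0)\le i^{0.1}, \tag{11}$$
where $\kappa$ belongs to the time interval $[0,n]$. The first condition follows from Markov's inequality and the third from Lemma 3. If $I_n$ has a point above $ni^{0.7}$, then by (A) the minimizer to $ni^{0.7}$ has $u_1\le1$. By Lemma 4 this has probability at most $Ci^{-0.8}$. The lower end is treated in the same way.

Condition on $W_1,\dots,W_{n-1}$, assume (11) and $I_n\neq\emptyset$, and let $z_0=\min I_n$. Put $n'=(J+2)r$, and let $B(z,x)$ be the minimal cost from $(n,z)$ to $(n',x)$ with active times $n,\dots,n'-1$. Up to a constant,
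$$\frac{z^2}{2n}+\frac{(z-z_0)^2}{2n}+B(z,x)$$
is the cost of going from $(r,z_0/2)$ through $(n,z)$ to $(n',x)$ with no active time before $n$. By Lemma 5 and (B), with conditional probability at least $\gamma_0$ this function has, for every $x$, a minimum point $z^*$ with $|z^*-z_0|\ge w$.

In that case, in the original problem, passing through any $z\in I_n$ is dearer than passing through $z^*$ by at least
$$\frac{3(z^*-z_0)^2}{8n}-i^{0.1}\big(2n+2ni^{0.7}+|z^*-z_0|\big).$$
This is positive for large $i$, since $w\ge\gamma n\sqrt i$. So $I_{n'}$ is empty, and
$$\pi_{i+\lceil\eta i\rceil}\le(1-\gamma_0)\pi_i+C/\sqrt i .$$
By the choice of $\eta$, the numbers $\sqrt i\,\pi_i$ stay bounded along the iteration $i\mapsto i+\lceil\eta i\rceil$. Monotonicity in $n$ gives the assertion for $\varepsilon=0$.

For $\varepsilon>0$ subtract $2\varepsilon(1-\operatorname{dist}(z,I))_+$ from $W_1(z)$. If a path as in the statement exists, the modified problem has a minimizer with $\operatorname{dist}(u_1,I)<1$. By the Cameron–Martin formula, the modification changes the law of the increments of $W_1$ by at most $C\varepsilon$ in total variation. ∎

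## 4. The number of stability regions for random demand

From now on let $d_t$, $t\in\mathbb Z$, be independent with a common continuous distribution on $[\underline d,\overline d]$, with mean $\mu$ and variance $\sigma^2$.

Two estimates are needed. Lemma 7 bounds the average deviation of the last lot length from $l=t/m$ by $Cl^{2/3}\sqrt{\ln l}$. Lemma 9 shows that the possible lengths near $l$ have, on average, at least a spacing of this order. The distance $t/m^2$ between consecutive values of $t/m$ reaches this order at $m\approx t^{1/4}(\ln t)^{-3/8}$, which explains (1).

**Lemma 6:** *For $2\le m\le t$ and $l=t/m$,*
$$\mathsf EH_m(t)\ge\mu t^2/(2m)-Cml^{4/3}\ln m .$$

Proof: By Lemma 2 only plans with lots of length at most $Cl$ need be considered. With $u_i=s_i-il$,
$$F(s)=\frac{\mu t^2}{2m}-\frac{\mu t}2+\mu D(u)+Z(s),\qquad Z(s)=\sum_rf_s(r)(d_r-\mu). \tag{12}$$

Let $s,s'$ be two such plans. At most $\sum|s_i-s'_i|$ periods belong to lots of different index. If $r$ belongs to the $i$-th lot of both plans, then $|f_s(r)-f_{s'}(r)|=|s_{i-1}-s'_{i-1}|$. Since $0\le f_s,f_{s'}\le Cl$, it follows that
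$$\sum_r(f_s(r)-f_{s'}(r))^2\le Cl^2\sum_i|u_i-u'_i| .$$
By Hoeffding's inequality, $Z$ has subgaussian increments in the canonical metric of the Gaussian process $Cl\sum W_i(u_i)$. Talagrand's comparison theorem [16, Theorems 8.5.5 and 8.6.1] then bounds the $L^2$-norm of the oscillation of $Z$ on any set of plans by $C$ times the expected supremum of that Gaussian process.

Let $A=ml^{4/3}\ln m$, and let $s^0$ be a plan with lot lengths $\lfloor l\rfloor$ or $\lceil l\rceil$. It satisfies $D\le A$. Let $Y_j$ be the maximum of $|Z(s)-Z(s^0)|$ over $D(u)\le2^jA$. By (4), $\|Y_j\|_2\le C2^{j/4}A$. For every plan,
$$\mu D(u)+Z(s)\ge Z(s^0)-Y_0-\sum_{j\ge1}(Y_j-\mu2^{j-1}A)_+ .$$
Since $\mathsf EZ(s^0)=0$ and $(Y-a)_+\le Y^2/a$, the right side has expectation at least $-CA$. Finally $t\le CA$. ∎

**Lemma 7:** *Let $T$ be large, $2\le M\le T^{1/4}$ and $v=\lceil(T/M)^{2/3}\sqrt{\ln T}\rceil$. Then*
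$$\sum_{T/2\le t\le T}\ \sum_{m=M}^{2M}\mathsf E|l_m(t)-t/m|\le CTMv .$$

Proof: For real $x\in[T/(5M),2T/M]$ consider the plan $s_i=\lfloor ix\rfloor$, $0\le i\le2M$, and put
$$G_m(x)=H_{m-1}(s_{m-1})+g(s_{m-1},s_m)-H_m(s_m)\ge0 .$$
The sum over $2\le m\le2M$ telescopes to $F(s)-H_{2M}(s_{2M})$. By (12) and Lemma 6,
$$\sum_{m=2}^{2M}\mathsf EG_m(x)\le CMv^2. \tag{13}$$

Given $t$ and $m$, let $k=t-l_m(t)$. Choose $x_\pm$ with $\lfloor mx_\pm\rfloor=t\pm v$, and put $k_\pm=\lfloor(m-1)x_\pm\rfloor$. Then $|k_\pm-(t-t/m)|\le v+2$.

Suppose $k<k_-$. The value $k$ is at least as good as $k_-$ for the horizon $t$, and it is feasible for the horizon $t-v$. With (2) this gives
$$G_m(x_-)\ge g(k,t)-g(k_-,t)+g(k_-,t-v)-g(k,t-v)\ge\underline d\,v\,(k_--k).$$
In the same way $k>k_+$ implies $G_m(x_+)\ge\underline d\,v\,(k-k_+)$. Hence
$$|l_m(t)-t/m|\le v+2+\frac{G_m(x_-)+G_m(x_+)}{\underline d\,v}.$$

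Each $x_\pm$ may range over an interval of length $1/m$, and for fixed $m$ and fixed sign these intervals are disjoint. Average over them and sum over $t$ and $m$. By (13) the expectation of the sum is at most
$$CTMv+C\,\frac Mv\cdot\frac TM\cdot Mv^2\le CTMv .\qquad∎$$

The upper bound requires an estimate of the probability that a given point lies on the concave majorant of a random walk with parabolic drift. The Brownian counterpart is treated by Groeneboom [6].

**Lemma 8:** *Let $U^+,U^-$ be independent, each of the form $\max_{1\le j\le v}\Gamma_j/j$ for a random walk $\Gamma$ with steps distributed as $d_1-\mu$ or as $\mu-d_1$. For every fixed $C_1>0$,*
$$\mathsf P(U^++U^-\le C_1/\sqrt v)=O(1/v).$$

Proof: Let $U$ be either variable, $1\le k\le\sqrt v$, $\zeta=k/\sqrt v$ and $z=e^{-1/v}$. The identity of Sparre Andersen [4, Section XII.7] reads
$$\sum_{n\ge0}z^n\,\mathsf P(\Gamma_j\le\zeta j\text{ for all }j\le n)=\exp\sum_{j\ge1}\frac{z^j}j\,\mathsf P(\Gamma_j\le\zeta j).$$
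By the Berry–Esseen theorem,
$$\mathsf P(\Gamma_j\le\zeta j)\le\tfrac12+\min\big(\tfrac12,\,Ck\sqrt{j/v}\big)+C/\sqrt j .$$
The exponent is therefore at most $\frac12\ln v+\ln k+C$. The left side is at least $(v/e)\,\mathsf P(U\le\zeta)$. So
$$\mathsf P(U\le k/\sqrt v)\le Ck/\sqrt v, \tag{14}$$
and this is trivially true for $k>\sqrt v$ as well.

Let $\tau$ be the first $j$ with $\Gamma_j>0$. By (14), $\mathsf P(\tau>j)\le C/\sqrt j$. Wald's identity gives $\mathsf E\Gamma_{\min(\tau,v)}^2=\sigma^2\,\mathsf E\min(\tau,v)\le C\sqrt v$. Hence
$$\mathsf P(U\le-k/\sqrt v)\le C/(k^2\sqrt v). \tag{15}$$

On the event of the lemma there are two possibilities. Either both variables are at most $(C_1+1)/\sqrt v$, or for some $k\in\{1,2,4,\dots\}$ one is at most $-k/\sqrt v$ and the other at most $(2k+C_1)/\sqrt v$. By (14) and (15) these probabilities sum to $O(1/v)$. ∎

Fix $t$ and a large integer $L$, and put $n=\lfloor L^{1/100}\rfloor$. An integer $y\in[L,1.1L]$ is called *admissible* if it is the length of the last lot of the best plan with $n+1$ lots for some stretch of periods ending with $t$.

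**Lemma 9:** *The expected number of admissible integers is at most $CL^{1/3}/\sqrt{\ln L}$.*

Proof: Count the periods backwards from $t$. Let $S(x)$ be the demand of the last $\lfloor x\rfloor$ periods and $\Gamma(x)=S(x)-\mu\lfloor x\rfloor$. A plan is given by integers $0=x_0<x_1=y<\dots<x_{n+1}$. Summation by parts shows that, up to terms depending only on $x_{n+1}$ and the demand, its stock equals $-\sum_{i=1}^n(x_{i+1}-x_i)S(x_i)$. In the same sense it equals
$$\frac\mu2\sum_{i=0}^n(x_{i+1}-x_i)^2-\sum_{i=1}^n(x_{i+1}-x_i)\Gamma(x_i). \tag{16}$$

(i) *The last lot.* Let $x_*=\lfloor1.2L\rfloor$. Let $I_y$ be the set of real $p\in[1.5L,3L]$ for which $y$ maximizes $(p-x)S(x)$ over the integers $1\le x\le x_*$. These sets are intervals with disjoint interiors, and they depend only on the last $x_*$ demand values.

Let $p\in I_y$, $v=\lfloor L^{2/3}\rfloor$ and $|j|\le v$. Then
$$S(y+j)-S(y)\le\frac{S(y)\,j}{p-y-j}\le\frac{S(y)}{p-y}\,j+\frac{C|j|}{\sqrt v}.$$
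So the independent variables $U^\pm=\max_{1\le j\le v}(\Gamma(y\pm j)-\Gamma(y))/j$ have a sum of at most $C/\sqrt v$. By Lemma 8,
$$\sum_y\mathsf P(I_y\ne\emptyset)\le CL^{1/3},\qquad\sum_y|I_y|\le1.5L. \tag{17}$$

(ii) *Location of the other lots.* By Hoeffding's inequality, outside an event of probability at most $L^{-2}$,
$$|\Gamma(x)-\Gamma(x')|\le\sqrt{|x-x'|}\,\ln L\quad\text{for all integers }0\le x,x'\le L^2. \tag{18}$$

In a best plan let $l=x_i-x_{i-1}$ and $p=x_{i+1}-x_{i-1}$. Then $l$ maximizes $(p-x)(S(x_{i-1}+x)-S(x_{i-1}))$. Comparison with $x=\lfloor p/2\rfloor$ gives first $p\le Cl$. With (18) and $q=|l-\lfloor p/2\rfloor|$ it also gives
$$\mu(q^2-q)\le2p\sqrt q\,\ln L .$$
Thus adjacent lot lengths differ by at most $Cl^{2/3}\ln L$. By induction all $n+1$ lengths are $y+O(nL^{2/3}\ln L)$. In particular $x_2\in I_y$.

Put $\omega=(\sigma y/\mu)^{2/3}$ and $u_i=(x_{i+1}-(i+1)y)/\omega$ for $0\le i\le n$. Then
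$$u_0=0,\qquad u_1\in(I_y-2y)/\omega,\qquad\max|u_i|\le Cn^2\ln L .$$

(iii) *Passage to the auxiliary problem.* By the theorem of Komlós, Major and Tusnády [10] there is a Brownian motion $\tilde W$, independent of the last $x_*$ demand values, such that
$$|\Gamma(x)-\Gamma(x_*)-\sigma\tilde W(x-x_*)|\le C\ln L\qquad(x_*\le x\le L^2)$$
outside an event of probability at most $L^{-2}$. For fixed $y$, $1\le i<n$ and $|z|\le n^3$ put
$$W_i(z)=\omega^{-1/2}\big[\tilde W((i+1)y-x_*)-\tilde W((i+1)y-x_*+\omega z)\big].$$
These processes use disjoint pieces of $\tilde W$. They can be extended to independent two-sided Brownian motions, independent of $I_y$.

Note that $\mu\omega^2=\sigma y\sqrt\omega$. Consider all plans with the given $y$ and $x_{n+1}$ and with $\max|u_i|\le n^3$. For these, (16) divided by $\mu\omega^2$ equals
$$\text{const}+D(u)+\sum_{i=1}^{n-1}W_i(u_i)+O(L^{-0.1}). \tag{19}$$
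Indeed, by (18), replacing the factors $x_{i+1}-x_i$ in the second sum of (16) by $y$ causes an error $O(n^{4.5}L^{-1/6}\ln L)$. The coupling causes an error $O(nL^{-1/3}\ln L)$. Formula (19) remains true for a real path $u$ and the plan obtained by rounding its points $x_i$ down. For $\Gamma$ is unchanged by the rounding, and $D$ changes by $O(n^4/\omega)$.

Outside a further event of probability at most $L^{-2}$, one has $|W_i(z)|\le(1+|z|)\ln L$ for all $i$ and $z$. Let $b$ be the maximal distance between the Brownian minimizer from $0$ to $u_n$ and the affine path with these endpoints. Comparing their costs gives
$$b^2/(2n)\le n(2+2|u_n|+b)\ln L,$$
so that $b\le Cn^2\ln L$. Hence (19) applies to this minimizer. The path $u$ of the best plan is consequently within $CL^{-0.1}$ of the minimal Brownian cost.

Theorem 2, applied conditionally on the last $x_*$ demand values, now yields
$$\mathsf P(y\text{ is admissible})\le\frac C{\sqrt{\ln L}}\Big(\mathsf P(I_y\ne\emptyset)+\frac{\mathsf E|I_y|}{L^{2/3}}\Big)+\frac3{L^2}.$$
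Summation over $y$ and (17) complete the proof. ∎

**Theorem 3:** *Let the demand values be independent with a common continuous distribution on $[\underline d,\overline d]$, where $0<\underline d<\overline d<\infty$. Put $a_T=T^{5/4}(\ln T)^{-3/8}$. Then*
$$\gamma a_T\le\mathsf ER_T\le Ca_T\qquad(T\ge2).$$
*Moreover, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for each $T\ge2$, the inequalities $a_T/C_\varepsilon\le R_T\le C_\varepsilon a_T$ hold with probability at least $1-\varepsilon$.*

Proof: (i) *Upper bounds.* Let $t$ be large and $M=\lceil t^{1/4}(\ln t)^{-3/8}\rceil$. The plans with $m\le M$ contribute at most $M$ values to $N_t$. For $m>M$ Lemma 2 gives $l_m(t)\le Ct/M$.

Cover $[t^{1/5},Ct/M]$ by intervals $[L,1.1L]$ with geometrically increasing $L$. For each of them $n+1\le M$, and the last $n+1$ lots of a best plan form a best plan for their own periods. So a length $l_m(t)\in[L,1.1L]$ with $m>M$ is admissible. By Lemma 9,
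$$\mathsf EN_t\le M+t^{1/5}+C\,\frac{(t/M)^{1/3}}{\sqrt{\ln t}}\le Ct^{1/4}(\ln t)^{-3/8}.$$
Lemma 1 gives $\mathsf ER_T\le Ca_T$, and Markov's inequality gives the upper bound in probability.

(ii) *Lower bounds.* Fix $0<\beta\le1$, let $T$ be large and put $M=\lfloor\beta T^{1/4}(\ln T)^{-3/8}\rfloor$. There are at least $TM/2$ pairs $(t,m)$ with $T/2\le t\le T$ and $M\le m<2M$. If $l_m(t)=l_{m+1}(t)$ for such a pair, then
$$\Big|l_m(t)-\frac tm\Big|+\Big|l_{m+1}(t)-\frac t{m+1}\Big|\ge\frac t{m(m+1)}\ge\frac T{8M^2}.$$
By Lemma 7 the expected number of these pairs is at most $CM^3v\le C\beta^{4/3}TM$.

With probability at least $1-C\beta^{4/3}$ there are therefore at least $TM/4$ pairs with $l_m(t)\ne l_{m+1}(t)$. By Lemma 1, in that case $R_T\ge TM/4\ge\beta a_T/8$. Choosing $\beta$ small proves both lower bounds for large $T$. The remaining values of $T$ are covered by Theorem 1. ∎

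**Remark:** The $T$ optimal plans for the full horizon have $T$ stability regions. Under the assumptions of Theorem 3, the expected number of Richter's regions is thus larger by a factor of the exact order $T^{1/4}(\ln T)^{-3/8}$. Whether $\mathsf ER_T/a_T$ converges is not decided here.
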